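# Square-root exponents for triangulating and measuring Tchebychev weight set components with ties

Claude

*Autonomous unpublished manuscript*

**Abstract.** A box-based algorithm for a discrete problem with $p$ objectives finds the $N$ nondominated images and certifies the $K$ maximal local nadir points by solving $S=N+K$ subproblems. We study the cost of obtaining the volume of a weighted Tchebychev weight set component from this output, for fixed $p$, when images may tie in objective values. For integer data and every $\varepsilon>0$, we compute $b$ bits of the volume in time $S^{\max\{2,\sqrt{(p-1)/3}\}+\varepsilon}$, up to a factor polynomial in $b$ and the bit length of the entries. Under the Exponential Time Hypothesis, the exponent must be $\Omega(\sqrt p)$ for large $p$. Unconditionally, the worst-case size of a smallest triangulation of a component, not required to be face to face, has an exponent between $\lfloor\sqrt{(p-1)/2}\rfloor$ and $\sqrt{(p-1)/2}$. For $p\ge51$, our algorithm therefore has a smaller worst-case exponent than any method that lists simplices. For the convex components of the weighted sum, the corresponding triangulation exponent is at least $\lfloor p/3\rfloor$.

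**Key words:** multiobjective optimization, Tchebychev scalarization, weight space decomposition, local nadir points, hypervolume

## 1. Introduction

Weight space decomposition (WSD) assigns to each nondominated (ND) image of a multiobjective discrete optimization problem (MODO) the set of weights for which that image is optimal. The volume of this *weight set component* measures how robust the image is to the choice of weights. With the weighted Tchebychev function, every ND image receives a component, but the components are not convex.

Perini et al. (preprint) compute this decomposition from the output of a box-based algorithm. Each step of such an algorithm finds an ND image or certifies a maximal local nadir point (LNP). With $N$ images and $K$ maximal LNPs, it takes $S=N+K$ steps. For three objectives, they triangulate each component and add up the areas. Their main difficulty is ties in objective values, which produce overlapping components and large contributing sets.

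This raises a question for any number $p$ of objectives: *once the $S$ subproblems have been solved, what does it cost to measure a component?* Without ties, their construction covers the weight set with $p!$ simplices per maximal LNP. With ties, the general guarantees we know of are powers of $N$ with exponent linear in $p$, even when $K$ is small.

We show that the exponent grows like $\sqrt p$. For fixed $p$, our contributions are the following.

1. We compute the volume of a component with exponent $\max\{2,\sqrt{(p-1)/3}\}+\varepsilon$ in $S$, for integer data and up to a factor polynomial in the precision and the bit length (Theorem 4).
2. Under the Exponential Time Hypothesis (ETH), every algorithm needs exponent $\Omega(\sqrt p)$ for large $p$, even if all complete contributing sets are supplied (Theorem 5).
3. The worst-case size of a smallest triangulation has exponent between $\lfloor\sqrt{(p-1)/2}\rfloor$ and $\sqrt{(p-1)/2}$ (Theorem 2). This is exact for $p=2r^2+1$. The lower bound also covers signed sums of simplices, and for $p\ge51$ it exceeds the exponent in item 1.
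4. The corresponding triangulation exponent for the weighted sum is at least $\lfloor p/3\rfloor$ (Theorem 3). For every $p\ge6$, the convex components thus have the larger exponent.

Section 1.1 reviews earlier work, and Section 2 fixes notation. Section 3 develops the splitting procedure behind both upper bounds. Sections 4 and 5 treat triangulations and volumes, with consequences for the hypervolume indicator and for monomial ideals. Section 6 concludes, and the Appendix contains three deferred proofs.

### 1.1. Related Work

*Weight space approaches.* Helfrich et al. (2023) analyze the geometry of Tchebychev components, and Karakaya and Köksalan (2021) integrate over them. Emmerich (2026) reduces the related integral R2 indicator to box decompositions and proves #P-hardness for variable $p$.

*Criterion space approaches.* Maximal LNPs are the local upper bounds of Klamroth et al. (2015). Joswig and Loho (2020) identify them as the tropical, or Alexander, dual of the ND set. One has $K=O(N^{\lfloor p/2\rfloor})$, and without ties the dominated region splits into $K$ boxes (Kaplan et al. 2008, Lacour et al. 2017). Those papers remove ties by perturbation, which can increase $K$.

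Chan (2013) computes the hypervolume in time $O(N^{p/3}\operatorname{polylog}N)$. Bringmann and Friedrich (2013) prove parameterized hardness when only the images are given. Our upper bounds improve on the earlier ones for large $p$ when, for example, $K\le N^{c}$ with $c$ independent of $p$. They do not improve the worst case in terms of $N$ alone.

*Borrowed ideas.* Branching on a coordinate that occurs often in two dual descriptions goes back to Ehrenfeucht and Haussler (1989) and Fredman and Khachiyan (1996). Square-root exponents appear for Boolean dualization in Boros et al. (2010), and for convex polytopes in Avis et al. (1997). Our running example is an orthogonal version of the latter's product constructions.

Weighting orthants by their active coordinates follows Overmars and Yap (1991) and Chan (2013). The elimination of variables in Lemma 4, and its use for coarsening grids, are due to Chan. The lower bound for simplices uses the algebraic vertices of Akopyan et al. (2017). Encoding a number by two opposed coordinates is standard in the hypervolume literature.

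## 2. Preliminaries

Let $Y\subset\mathbb R^p_>$ be a finite image set with ND set $Y_N$, where $p\ge3$ and all objectives are minimized. Put $d=p-1$ and $[n]=\{1,\dots,n\}$. We write $y\leqq z$ and $y<z$ for the weak and the strict inequality in every coordinate. Hidden constants may depend on $p$ and on the exponents $\alpha,\beta$ introduced below.

The weight set is $\Lambda=\{\lambda\geqq0:\sum_j\lambda_j=1\}$, with volume normalized to one. With $\|y\|^\lambda=\max_j\lambda_jy_j$, the component of $y\in Y_N$ is
$$\Lambda(y)=\{\lambda\in\Lambda:\|y\|^\lambda\le\|\bar y\|^\lambda\text{ for all }\bar y\in Y_N\}.$$

**Definition 1.** The *maximal LNPs* are the maximal elements of $\{u\in(0,\infty]^p:\text{no }y\in Y_N\text{ has }y<u\}$.

Every point of this set lies weakly below a maximal LNP. Each finite entry of a maximal LNP is the corresponding entry of some image. Infinite entries take the place of the dummy images of Perini et al. We write $N=|Y_N|$, $K$ for the number of maximal LNPs, and $S=N+K$.

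**Definition 2.** A *triangulation* of $\Lambda(y)$ is a family of $d$-simplices with disjoint interiors whose union equals $\Lambda(y)$ up to a null set. A *signed decomposition* expresses the indicator of $\Lambda(y)$, almost everywhere, as a real linear combination of indicators of $d$-simplices.

As in Perini et al., the simplices need not meet face to face.

### 2.1. Geometry of Weight Set Components

A *box* in a grid $[L_1]\times\dots\times[L_d]$ is a product of integer intervals. An *upper orthant* is a nonempty set $\{\zeta\geqq a\}$ in the grid, and a *lower orthant* is a nonempty set $\{\zeta\leqq a\}$.

**Definition 3.** A list $\mathcal A$ of upper orthants and a list $\mathcal B$ of lower orthants form a *dual pair* if $\bigcup\mathcal A$ and $\bigcup\mathcal B$ partition the grid.

The *$i$th sector* of $\Lambda(y)$ consists of its positive weights with $\lambda_iy_i>\lambda_jy_j$ for all $j\ne i$. The $p$ sectors partition $\Lambda(y)$ up to a null set. On the $i$th sector we use the coordinates $w_j=\lambda_j/\lambda_i$ for $j\ne i$.

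**Lemma 1.** *The set $\prod_{j\ne i}(0,y_i/y_j)$ splits into a grid of rectangular cells with $L_j\le N$, on which there is a dual pair with $|\mathcal A|\le N$ and $|\mathcal B|\le K$. The $i$th sector is the union of the cells in $\bigcup\mathcal B$.*

*Proof.* Put $z_i=y_i$ and $z_j=y_i/w_j>y_j$ for $j\neq i$. Then $\|\bar y\|^\lambda<\|y\|^\lambda$ if and only if $\bar y<z$. Hence $\lambda\notin\Lambda(y)$ exactly when some image has $\bar y<z$, and $\lambda\in\Lambda(y)$ exactly when some maximal LNP has $z\leqq u$.

Split $(y_j,\infty)$ at the values $\bar y_j$ into intervals that are open on the left and closed on the right. Images with $\bar y_i<y_i$ define upper orthants in this grid, and maximal LNPs with $u_i\ge y_i$ define lower orthants. Omit the empty ones. $\square$

### 2.2. Running Example

Both lower bounds for Tchebychev components use the following construction. An *up-set* is a subset of $\mathbb Z_{\ge0}^d$ that is closed under increasing coordinates.

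**Lemma 2.** *Let $\mathcal D$ be an up-set with $0\notin\mathcal D$ and $g$ minimal elements. Suppose its complement is a union of $k$ sets $\{\zeta\leqq v\}$, where $v$ may have infinite entries. Put $y^0=(1,\dots,1,2)$ and*
$$Y(\mathcal D)=\{y^0\}\cup\{(a+\mathbf 1,1):a\text{ minimal in }\mathcal D\}.$$

*(a) All these images are ND, $N=g+1$, and $K\le k+p$.*

*(b) $\Lambda(y^0)$ contains every weight with $\lambda_j\ge2\lambda_p$ for some $j\le d$. For any other positive weight, put $\zeta_j(\lambda)=\lceil2\lambda_p/\lambda_j\rceil-2\ge0$. Then $\lambda\in\Lambda(y^0)$ if and only if $\zeta(\lambda)\notin\mathcal D$.*

*Proof.* The minimal elements are nonzero and pairwise incomparable, so all images are ND. Consider the $k$ points $(v+2\cdot\mathbf 1,2)$ and the $p$ points with one entry equal to $1$ and all others infinite. None of them is strictly dominated. Conversely, take a point that is not strictly dominated. Either it has an entry at most $1$, or it lies weakly below some $(v+2\cdot\mathbf 1,2)$. So these $k+p$ points include all maximal LNPs.

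In the first case of (b), $\|y^0\|^\lambda=\max_{j\le d}\lambda_j$, and no image has a smaller value. In the second case, $\|y^0\|^\lambda=2\lambda_p$. The image $(a+\mathbf 1,1)$ then has a smaller value exactly when $a\leqq\zeta(\lambda)$. $\square$

**Example 1.** Let $r,s$ be positive integers with $2rs\le d$, and let $m\ge2$. Arrange $2rs$ coordinates in $r$ blocks, each consisting of $s$ pairs. Let $\mathcal D$ contain $\zeta$ if, in some block, every pair has sum at least $m$, or if some leftover coordinate is at least $1$.

There are $r(m+1)^s+d-2rs$ minimal elements. A point outside $\mathcal D$ has in each block a pair bounded by $(a,m-1-a)$ for some $0\le a<m$, so we may take $k=(sm)^r$. Hence $Y(\mathcal D)$ has $N=O(m^s)$ and $K=O(m^r)$. $\square$

## 3. Splitting a Dual Pair

A *node* $(Q,\mathcal A,\mathcal B)$ consists of a box $Q$ and lists of upper and lower orthants that meet $Q$. Every member of $\mathcal A$ is required to be disjoint from every member of $\mathcal B$. The node is a *leaf* if one of its lists is empty.

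The *type* of an orthant $O$ in $Q$ is the set of coordinates $i$ with $Q_i\not\subseteq O_i$. For each such $i$, the interval $O_i$ ends between two consecutive elements of $Q_i$. We call this position the *gap* of $O$ in direction $i$. Types can only shrink when $Q$ shrinks.

Two disjoint orthants have disjoint intervals in some coordinate. If both orthants meet $Q$, that coordinate belongs to both types. We will make the types intersect in at least $\kappa\in\{2,3\}$ coordinates, and then apply the following lemma. Write $x(I)=\sum_{i\in I}x_i$.

**Lemma 3.** *Let $\alpha,\beta>0$. Let $\mathcal I,\mathcal J$ be nonempty families of subsets of $[d]$ with $|I\cap J|\ge\kappa$ for all $I\in\mathcal I$ and $J\in\mathcal J$. There is $x\geqq0$ with $x([d])=1$ such that*
$$\alpha\,x(I)+\beta\,x(J)\ \ge\ \theta:=2\sqrt{\kappa\alpha\beta/d}\qquad\text{for all }I\in\mathcal I,\ J\in\mathcal J.$$

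*Proof.* Take any distribution on pairs $(I,J)$, and put $\mu_i=\Pr[i\in I]$ and $\nu_i=\Pr[i\in J]$. Drawing $I$ and $J$ independently from the two marginals shows that $\sum_i\mu_i\nu_i\ge\kappa$. So some $i$ has $\mu_i\nu_i\ge\kappa/d$, and hence $\alpha\mu_i+\beta\nu_i\ge\theta$. The minimax theorem gives $x$. $\square$

Algorithm 1 uses a large constant $D$. Each child that it outputs comes with a subset of $Q$, called its *piece*.

**Algorithm 1** SPLIT$(Q,\mathcal A,\mathcal B)$, for a node that is not a leaf.

1. Group the orthants by their type in $Q$ into classes $\mathcal A_I$ and $\mathcal B_J$. Keep these classes fixed during the call.
2. For every pair of nonempty classes with $|I\cap J|<\kappa$, form
$$G_{IJ}=\{\zeta:\text{some }A\in\mathcal A_I\text{ has }\zeta_i\in A_i\text{ for all }i\in I\cap J\}.$$
3. For every way of choosing $G_{IJ}$ or its complement for each such pair, let $\Gamma$ be the intersection of the chosen sets and do the following.
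   - (a) Discard $\mathcal B_J$ where $G_{IJ}$ was chosen. Discard $\mathcal A_I$ where the complement was chosen.
   - (b) If a list is now empty, output a leaf with box $Q$, the remaining lists, and piece $Q\cap\Gamma$, and go to the next choice. Otherwise take $x$ from Lemma 3 for the remaining types.
   - (c) Start from $Q$. For $i=1,\dots,d$, cut every current box in direction $i$ as follows. For each remaining class whose type contains $i$, take its $n$ members that meet the box and still have their full type in it. Sort their gaps in direction $i$, and cut at every $(\lfloor nD^{-x_i}\rfloor+1)$th gap.
   - (d) For each resulting box $R$, output a child with box $R$, the remaining orthants that meet $R$, and piece $R\cap\Gamma$.

Define the weight of a list and the potential of a node by
$$W(\mathcal A)=\sum_{A\in\mathcal A}D^{|\operatorname{type}(A)|},\qquad \Phi=W(\mathcal A)^\alpha\,W(\mathcal B)^\beta .$$
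Leaves have $\Phi=0$, and all other nodes have $\Phi\ge1$.

**Theorem 1.** *Let $\kappa\in\{2,3\}$, let $\alpha,\beta>0$ with $\alpha\beta>d/(4\kappa)$, and let $E\ge1$ be a constant. For a sufficiently large constant $D$, Algorithm 1 outputs $O(1)$ children with the following properties.*

*(a) Their pieces partition $Q$, and an orthant that meets a piece is on that child's list.*

*(b) Their potentials sum to at most $\Phi/(2E)$.*

*Proof.* The set $G_{IJ}$ contains every member of $\mathcal A_I$. It misses every member of $\mathcal B_J$, because such a member is separated from each $A\in\mathcal A_I$ in a coordinate of $I\cap J$. So the discarded orthants miss $\Gamma$, which proves (a). After step 3(a), the remaining types of the two lists intersect in at least $\kappa$ coordinates, so Lemma 3 applies.

There are at most $2^{4^d}$ choices of $\Gamma$. In step 3(c), at most $2^d$ classes have a type containing $i$, and each causes at most $D^{x_i}$ cuts in a box. A box thus splits into at most $2^{d+1}D^{x_i}$ parts. Since $x([d])=1$, the number of children is at most $CD$, where $C=2^{4^d+d(d+1)}$ does not depend on $D$.

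Consider a remaining class with $n$ members and type $I$. For each $i\in I$, the cuts in direction $i$ leave in each part at most a fraction $D^{-x_i}$ of the members that had full type before these cuts. So at most $nD^{-x(I)}$ members have type $I$ in a final box. Every other member has weight at most $D^{|I|-1}$ there. As $x(I)\le1$, the class contributes at most $2nD^{|I|-x(I)}$ to the weight of the child.

Let $a$ and $a'$ be the minima of $x(I)$ and $x(J)$ over the remaining types of the two lists. In each child, the two weights are at most $2D^{-a}W(\mathcal A)$ and $2D^{-a'}W(\mathcal B)$. Since $\alpha a+\beta a'\ge\theta$, the potentials of the children sum to at most
$$C\,2^{\alpha+\beta}D^{1-\theta}\,\Phi .$$
The hypothesis says that $\theta>1$, so (b) holds for large $D$. $\square$

Now apply SPLIT recursively to a dual pair with $|\mathcal A|\le N$ and $|\mathcal B|\le K$, starting from the whole grid. The root has $\Phi=O(N^\alpha K^\beta)$. By Theorem 1(b), the resulting tree has depth $O(\log S)$ and
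$$\sum_{\text{nodes}}E^{\text{depth}}\,\Phi=O(N^\alpha K^\beta).\tag{1}$$
In particular, it has $O(N^\alpha K^\beta)$ nodes.

For a node and a point $\zeta$ of its box, follow the pieces containing $\zeta$ down to a leaf. Put $\chi(\zeta)=1$ if the list $\mathcal A$ of that leaf is empty, and $\chi(\zeta)=0$ otherwise. By Theorem 1(a), an orthant containing $\zeta$ stays on the lists along this path. Hence the function $\chi$ of the root is the indicator of $\bigcup\mathcal B$.

## 4. Triangulating Weight Set Components

For $\kappa=2$, every $G_{IJ}$ is an axis-parallel halfspace. The tree then yields the following.

**Corollary 1.** *Let $\alpha,\beta>0$ with $\alpha\beta>d/8$. For a dual pair with $|\mathcal A|\le N$ and $|\mathcal B|\le K$, successive axis-parallel cuts split the grid into $O(N^\alpha K^\beta)$ boxes, each contained in $\bigcup\mathcal A$ or in $\bigcup\mathcal B$.*

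**Theorem 2.** *Fix $p\ge3$.*

*(a) If $\alpha,\beta>0$ and $\alpha\beta>(p-1)/8$, every component has a triangulation with $O(N^\alpha K^\beta)$ simplices.*

*(b) In Example 1, every signed decomposition of $\Lambda(y^0)$ has at least $(m-1)^{rs}/p$ simplices.*

*Consequently, $O(S^{\sqrt{(p-1)/2}+\varepsilon})$ simplices suffice for every $\varepsilon>0$, and $\Omega(S^{\lfloor\sqrt{(p-1)/2}\rfloor})$ can be necessary.*

*Proof.* (a) By Lemma 1 and Corollary 1, each sector consists of $O(N^\alpha K^\beta)$ disjoint bounded boxes in the coordinates $w$. Split each box into $d!$ simplices. The map from $w$ to $\lambda$ is projective and takes these to simplices.

(b) Let $\zeta^*$ have the value $(a,m-a)$ on each pair, with $1\le a\le m-1$ chosen separately for each pair, and the value $1$ on the leftover coordinates. There are $(m-1)^{rs}$ such points. Treat each leftover coordinate as a block of its own. For $e\in\{0,1\}^d$,
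$$\mathbb 1[\zeta^*-\mathbf 1+e\notin\mathcal D]=\prod_{\text{blocks }B}\Bigl(1-\prod_{j\in B}e_j\Bigr).\tag{2}$$

Use the coordinates $w_j=\lambda_j/\lambda_p$, and put $w_j^*=2/(\zeta_j^*+1)$. By Lemma 2(b), the indicator $f$ of $\Lambda(y^0)$ near $w^*$ is given by (2) with $e_j=\mathbb 1[w_j<w_j^*]$. In the sense of distributions, $\partial_1\cdots\partial_df=\pm\delta_{w^*}$ near $w^*$.

Suppose $w^*$ is not a vertex of any simplex in a signed decomposition. Near $w^*$, the indicator of the $t$th simplex is then invariant along some direction $v_t\ne0$. The operator $\prod_t\partial_{v_t}$ therefore annihilates $f$ near $w^*$, and so it annihilates $\delta_{w^*}$. No nonzero differential operator with constant coefficients does so. Thus every $w^*$ is a vertex of some simplex, and each simplex has $p$ vertices.

For the last statement, take $\alpha=\beta$ in (a) and $r=s=\lfloor\sqrt{d/2}\rfloor$ in (b). $\square$

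The tradeoff between $N$ and $K$ is also sharp when $d=2rs$. Taking $(\alpha,\beta)$ slightly above $(r/2,s/2)$ gives $m^{rs+\varepsilon}$ simplices for Example 1.

### 4.1. Comparison to Weighted Sum Decomposition

For the weighted sum, the counterpart of $S$ is the number $S_{WS}$ of extreme supported ND images plus the number of vertices of the decomposition.

**Theorem 3.** *For fixed $p\ge3$, there are instances with $S_{WS}\to\infty$ in which every triangulation of some weighted sum component has $\Omega(S_{WS}^{\lfloor p/3\rfloor})$ simplices.*

The proof, in Section 7.1, uses joins of polygons, a known source of polytopes with few vertices and facets but many faces. Note that $\lfloor p/3\rfloor>\sqrt{(p-1)/2}$ for every $p\ge6$.

## 5. Computing Volume

The input consists of $Y_N\subseteq[M]^p$ with $M\ge2$, the list of maximal LNPs, an image $y$, and a precision $b$. The task is to compute $\operatorname{vol}\Lambda(y)$ within $2^{-b}$. We say that an algorithm has *exponent $e$* if it runs in time $O(S^e(b+\log M)^c)$ for some constant $c$, which may depend on $p$. Note that $\log S=O(\log M)$.

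### 5.1. Volumes without Triangulation

We now take $\kappa=3$, so the sets $G_{IJ}$ may be bounded by staircases in two coordinates. Cutting the resulting pieces into simplices would be expensive, so we sum over them directly.

Consider variables that range over integer intervals of length at most $L$. A *monotone condition* is an inequality $\varphi(\zeta_i)\le\psi(\zeta_j)$ with $i\ne j$, where each of the integer tables $\varphi,\psi$ is nondecreasing or nonincreasing. It can be solved for either variable, giving for instance $\zeta_j\le f(\zeta_i)$ or $\zeta_j\ge f(\zeta_i)$ with $f$ monotone. Conditions with the same variables, direction and monotonicity merge by a pointwise minimum or maximum. So four conditions per pair of variables suffice.

A *basic function* is a product $\prod_jh_j(\zeta_j)$ of integer tables, multiplied by the indicator of a conjunction of monotone conditions.

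**Lemma 4** (Chan 2013). *Summing a basic function of $k\ge2$ variables over one variable gives a sum of basic functions of the others. Their number is bounded in terms of $k$ alone, and they can be computed with $O(L\log L)$ operations.*

*Proof.* Write the conditions on $\zeta_k$, including its range, as lower and upper bounds. Each bound is a monotone function of one other variable. Distinguish cases according to the first largest lower bound $\ell$ and the first smallest upper bound $\rho$, and require $\ell\le\rho$. Each comparison involved is either a monotone condition or a condition on a single variable, which is absorbed into its table.

In each case the sum of $h_k$ equals $H(\rho)-H(\ell-1)$, where $H$ is the table of prefix sums. Each of these two terms depends on a single variable. $\square$

**Lemma 5.** *Let $\alpha,\beta\ge1$ with $\alpha\beta>d/12$. Take a dual pair with $|\mathcal A|\le N$, $|\mathcal B|\le K$ and $L_j\le N+1$, and tables $h_j$ of $B$-bit integers. Then*
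$$\sum_{\zeta\in\bigcup\mathcal B}\ \prod_jh_j(\zeta_j)$$
*can be computed with $O(N^\alpha K^\beta\log S)$ operations on integers of $O(B+\log^2S)$ bits.*

*Proof.* Use the tree of Section 3 with $\kappa=3$. The *coarse grid* of a node is obtained by cutting its box at all gaps of its $n$ listed orthants. It has at most $n+1$ intervals in each direction. All cuts and all sets $G_{IJ}$ in the subtree respect this grid, so the function $\chi$ of the node is constant on coarse cells.

We describe a recursive procedure that receives a node and a basic function $F$ on its coarse grid, and returns $\sum F\chi$. At the root, $F$ is obtained by adding up each $h_j$ over the coarse intervals. At a leaf, $\chi$ is constant and we sum out all variables by Lemma 4.

At any other node, consider a child with piece $R\cap\Gamma$. Each set defining $\Gamma$ is a monotone condition or a condition on one variable, so $F\cdot\mathbb 1_\Gamma$ is basic. A coarse cell $\eta$ of the child is a union of coarse cells $\zeta$ of the parent. It is described by inequalities
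$$\ell_j(\eta_j)\le\zeta_j\le\rho_j(\eta_j),\qquad j\in[d],$$
with $\ell_j$ and $\rho_j$ monotone. Multiplying $F\cdot\mathbb 1_\Gamma$ by their indicators gives a basic function of the $2d$ variables $(\zeta,\eta)$.

Sum out $\zeta$ by Lemma 4. The result is a sum of at most $E$ basic functions of $\eta$, where $E$ depends only on $d$. Call the procedure at the child for each of them, and add the answers over all children. The result is correct by linearity and Theorem 1(a).

Choose $D$ in Theorem 1 for this value of $E$. A node is called at most $E^{\text{depth}}$ times. A call at a node that is not a leaf, including SPLIT and the work at its leaf children, takes $O(n\log S)$ operations. Since $\alpha,\beta\ge1$, we have $n\le W(\mathcal A)+W(\mathcal B)\le2\Phi$. The operation count follows from (1).

Finally, each summation multiplies $\prod_j\max\{1,\|h_j\|_\infty\}$ by at most $S+1$. There are $O(\log S)$ summations along any path, which bounds the bit length. $\square$

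**Theorem 4.** *Fix $p\ge3$, and let $\alpha,\beta\ge1$ with $\alpha\beta>(p-1)/12$. The volume of a component can be computed within $2^{-b}$ in time $O(N^\alpha K^\beta(b+\log M)^c)$ for a constant $c$. In particular, the exponent $\max\{2,\sqrt{(p-1)/3}\}+\varepsilon$ is attainable for every $\varepsilon>0$.*

*Proof.* In the coordinates $w$, a sector lies in $[0,M]^d$ and the normalized volume has density $d!\,(1+\sum_jw_j)^{-p}$. Cut each axis at $1,2,4,\dots$, which gives $O(\log^dM)$ dyadic boxes.

On a dyadic box with upper corner $\bar w$, put $t=1+\sum_j\bar w_j$. Since $\bar w_j\le1+2w_j$,
$$\xi:=1-\frac{1+\sum_jw_j}{t}\in\Bigl[0,\,1-\frac1p\Bigr].$$
The density equals $d!\,t^{-p}(1-\xi)^{-p}$. Truncating its power series in $\xi$ at degree $O(b+\log M)$ changes the total volume by at most $2^{-b-1}$. The truncated series is a polynomial in $w$ whose number of monomials and coefficient lengths are polynomial in $b+\log M$.

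By Lemma 1, the integral of one monomial over the intersection of a sector with a dyadic box is a sum as in Lemma 5. Its tables consist of one-dimensional integrals. Round these to polynomially many bits in $b+\log M$, so that the total additional error is at most $2^{-b-1}$, and scale them to integers. Then apply Lemma 5 to every sector, dyadic box and monomial. $\square$

For $p=19$, this gives exponent about $2.45$, while triangulations need exponent $3$. The exponent in Theorem 4 is below the lower bound of Theorem 2 for every $p\ge51$. All $N$ volumes can be obtained at $N$ times the cost.

### 5.2. Lower Bound

ETH states that, for some $\delta_0>0$, 3-SAT with $n$ variables cannot be decided in time $O(2^{\delta_0n})$.

**Theorem 5.** *Assume ETH. There are constants $c_0>0$ and $p_0$ such that, for every fixed $p\ge p_0$, no algorithm for the volume of a component has exponent less than $c_0\sqrt p$. This holds even if the input also lists, for each maximal LNP, all images that contribute to it.*

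The proof is in Section 7.2. It splits a formula into $r=\Theta(\sqrt p)$ blocks. The intersection of the blocks expresses satisfiability, whereas every union of blocks has few images and few maximal LNPs. Inclusion–exclusion recovers the former from the latter.

### 5.3. Two Consequences

The *hypervolume* of $Y_N$ is the volume of the dominated region below a reference point.

**Corollary 2.** *Fix $p$, and suppose the maximal LNPs are given. For integer data and reference point bounded by $M$, the hypervolume can be computed exactly with exponent $\max\{2,\sqrt{p/3}\}+\varepsilon$. Under ETH, exponent $\Omega(\sqrt p)$ is necessary for large $p$.*

*Proof.* The images and maximal LNPs form a dual pair in dimension $p$. Lemma 5, with interval lengths as tables, gives the volume of the complement of the dominated region in a bounding box. The lower bound is proved at the end of Section 7.2. $\square$

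Perini et al. suggest viewing the decomposition as a duality for MODO. In algebraic terms, images and maximal LNPs correspond to the generators and irreducible components of a monomial ideal. The two together bound the size of its entire minimal free resolution.

**Corollary 3.** *Fix $d\geq2$ and $\alpha,\beta>0$ with $\alpha\beta>d/8$. A nonzero proper monomial ideal in $d$ variables with $N$ minimal generators and $K$ irreducible components has total Betti number $O(N^\alpha K^\beta)$ over every field. Conversely, the total Betti number can be $\Omega((N+K)^{\lfloor\sqrt{d/2}\rfloor})$.*

The proof is in Section 7.3.

## 6. Conclusions

Ties make a provable difference to the cost of the Tchebychev decomposition. In terms of the number of subproblems solved, the exponent for triangulating a component is $\sqrt{p/2}+O(1)$. Under ETH, the exponent for measuring a component is $\Theta(\sqrt p)$. For large $p$, measuring is cheaper than triangulating in the worst case.

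These results are asymptotic. The constants in our algorithms grow very quickly with $p$, and we make no claim of practical speed. The best constant in the volume exponent remains open. For the weighted sum, our lower bound concerns triangulations only, and the complexity of its volume problem is not determined here.

## 7. Appendix

### 7.1. Proof of Theorem 3

Let $k=\lfloor p/3\rfloor$. Let $J$ be the join of $k$ convex $m$-gons and $p-3k$ points, which has dimension $p-1$. Choosing one edge from each polygon gives $m^k$ faces of $J$ of dimension $2k-1$. The pyramid $P$ over $J$ has dimension $p$ and has $\Theta(m)$ vertices and facets.

We create a simplex facet by truncating vertices. Suppose the figure of a vertex is a $j$-fold pyramid over a base of positive dimension, where $j=0$ is allowed. Truncate that vertex, and take a vertex of the base in the new facet. Exactly one of its edges leaves that facet, so its figure is a $(j+1)$-fold pyramid. After at most $p-1$ truncations some vertex figure is a simplex, and one more truncation produces a simplex facet.

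Each truncation adds one facet, at most doubles the number of vertices, and preserves all faces of positive dimension. So there are still $\Theta(m)$ vertices and facets, and the facet coming from $J$ retains the $m^k$ faces above.

The Schlegel diagram in the simplex facet is a regular subdivision of that simplex (Ziegler 1995, Chapter 5). Identify the simplex with $\Lambda$. The cells are then the linearity domains of a function $\min_{y\in Y}\lambda^\top y$, with one vector $y$ per cell. Adding a common multiple of $\mathbf 1$ makes all these vectors positive. Each is the unique minimizer at some positive weight, so it is an extreme supported ND image. Hence $S_{WS}=\Theta(m)$, and one component has at least $m^k$ faces of dimension $2k-1$.

In a triangulation of this convex component, each of these faces contains a $(2k-1)$-dimensional face of some simplex. Different faces of the component need different simplex faces, and a simplex has at most $2^p$ faces. So there are at least $m^k/2^p$ simplices. $\square$

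### 7.2. Proof of Theorem 5

Consider formulas with at most three literals per clause and at most three occurrences per variable. Let $n$ be the number of variables plus the number of clauses. By sparsification (Impagliazzo et al. 2001) and the linear-size reduction of Tovey (1984), ETH gives a $\delta>0$ such that their satisfiability cannot be decided in time $O(2^{\delta n})$.

The incidence graph of such a formula has $n$ nodes and maximum degree three. We may assume that no node is isolated. Put a bit on every edge. Call this labeling *valid* if the bits agree at each variable node and satisfy the clause at each clause node. A valid labeling exists exactly when the formula is satisfiable.

*Blocks and groups.* Put $r=\lfloor\sqrt{d/6}\rfloor$, $t=\lceil n/r^2\rceil$ and $m=2^t$, and assume $n\ge r$. Split the nodes into $r$ nonempty blocks of size at most $\lceil n/r\rceil\le rt$. Classify the edges by the unordered pair of blocks containing their ends. Split each class into *groups* of $t$ edges, with at most one smaller group.

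The number $q$ of groups is at most $r(r+1)/2+3n/(2t)\le3r^2$. At most $r+3rt/t=4r$ groups touch any one block. Give each group $\gamma$ two coordinates $\zeta_\gamma,\zeta'_\gamma$, which is possible because $2q\le d$.

The pair of values $(a,m-a)$, with $0\le a\le m$, encodes the labeling of the group given by the lowest bits of $a$. Call $\zeta$ *valid* if every pair has sum $m$ and the encoded labeling is valid.

*The instances.* For $\sigma\in\{0,1\}^q$ and a block $i$, let $\mathcal D_i^\sigma$ consist of the points $\zeta\in\mathbb Z_{\ge0}^d$ that satisfy the following conditions.

1. For every group $\gamma$ touching block $i$, we have $\zeta_\gamma+\zeta'_\gamma\ge m+\sigma_\gamma$.
2. Take any node of block $i$, and any values $(a_\gamma)$ for its at most three groups that violate the requirement at that node. Then $(\zeta_\gamma,\zeta'_\gamma)\leqq(a_\gamma,m-a_\gamma)$ fails for at least one of these groups.

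This is an up-set that excludes $0$ and depends on at most $8r$ coordinates. Its minimal elements have entries at most $m+1$, so there are at most $(m+2)^{8r}$ of them. Its complement is a union of at most $k_0=4r(m+1)+n(m+1)^3$ sets of the form $\{\zeta\leqq v\}$.

For $I\subseteq[r]$, put $\mathcal D_I^\sigma=\bigcup_{i\in I}\mathcal D_i^\sigma$. This up-set has at most $r(m+2)^{8r}$ minimal elements. Its complement is a union of at most $k_0^r$ sets $\{\zeta\leqq v\}$.

By Lemma 2, the instance $Y(\mathcal D_I^\sigma)$ has $S=O(2^{8n/r})$, and its entries are at most $M=m+2$. Enumeration and pairwise comparison produce its images, maximal LNPs and contributing sets in time $O(2^{17n/r})$. There are $2^{q+r}=O(1)$ instances.

*Inclusion–exclusion.* For every $\zeta$,
$$\sum_{\sigma,I}(-1)^{|\sigma|+|I|}\,\mathbb 1[\zeta\notin\mathcal D_I^\sigma]
=\sum_\sigma(-1)^{|\sigma|}\prod_{i=1}^r\mathbb 1[\zeta\in\mathcal D_i^\sigma]
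=\mathbb 1[\zeta\text{ is valid}].\tag{3}$$
For the second equality, every group touches some block, so the sum over $\sigma$ forces every pair to have sum exactly $m$. At such a point, condition 2 says precisely that no requirement is violated.

Form the same signed sum of the volumes of $\Lambda(y^0)$. The weights in the first case of Lemma 2(b) belong to every instance, and their contribution cancels. By (3), what remains is the volume of the weights for which $\zeta(\lambda)$ is valid.

This volume is zero if the formula is unsatisfiable. Otherwise some valid $\zeta$ has all entries at most $m$. Its cell, in the coordinates $w$, lies in $[0,2]^d$ and has sides of length at least $M^{-2}$. The volume is then at least $(2p)^{-p}M^{-2p}$. Precision $b=O(n)$ distinguishes the two cases.

An algorithm with exponent $e$ therefore decides satisfiability in time
$$O\bigl(2^{17n/r}+2^{8en/r}\operatorname{poly}(n)\bigr).$$
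If $p$ is large enough that $r>17/\delta$, ETH forces $e\ge\delta r/8=\Omega(\sqrt p)$. $\square$

For Corollary 2, use the same instances with reference point $(M+1,\dots,M+1,3)$. The layer $2<z_p<3$ contributes the same amount to every hypervolume. The layer $1<z_p<2$ contributes $|\mathcal D_I^\sigma\cap\{0,\dots,m+1\}^d|$. By (3), the signed sum of the hypervolumes is nonzero exactly when the formula is satisfiable.

### 7.3. Proof of Corollary 3

Let $\mathcal D$ be the set of exponent vectors of the ideal. The Betti numbers in multidegree $a$ are the dimensions of the reduced homology groups of the complex
$$\Delta^a=\{\tau\subseteq[d]:a-\mathbf 1_\tau\in\mathcal D\}$$
(Miller and Sturmfels 2005, Theorem 1.34). Their sum is at most $2^d$.

Use the grid $\{-1,\dots,L\}^d$, where $L$ exceeds all entries of the generators and of the multidegrees with nonzero homology. The generators give $N$ upper orthants. The irreducible components and the sets $\{\zeta_j\le-1\}$ give $K+d$ lower orthants. These form a dual pair, to which we apply Corollary 1.

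Restricted to the cube $a-\{0,1\}^d$, the cuts form a decision tree for membership in $\Delta^a$. Suppose no final box meets this cube in a single point. Then the tree never queries all $d$ coordinates, so $\Delta^a$ is void or nonevasive. In either case its reduced homology vanishes (Kahn et al. 1984).

A box meets at most $2^d$ such cubes in a single point. The total Betti number is therefore at most $4^d$ times the number of boxes, which is $O(N^\alpha K^\beta)$.

For the converse, take Example 1 with $r=s=\lfloor\sqrt{d/2}\rfloor$. The corresponding ideal has $N+K=O(m^r)$. By (2), each of the $(m-1)^{r^2}$ complexes $\Delta^{\zeta^*}$ has reduced Euler characteristic $\pm1$, and hence nonzero homology. $\square$

## References

Akopyan A, Bárány I, Robins S (2017) Algebraic vertices of non-convex polyhedra. *Advances in Mathematics* 308:627–644.

Avis D, Bremner D, Seidel R (1997) How good are convex hull algorithms? *Computational Geometry* 7:265–301.

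Boros E, Elbassioni K, Makino K (2010) Left-to-right multiplication for monotone Boolean dualization. *SIAM Journal on Computing* 39:3424–3439.

Bringmann K, Friedrich T (2013) Parameterized average-case complexity of the hypervolume indicator. *Proceedings of GECCO*.

Chan TM (2013) Klee's measure problem made easy. *Proceedings of FOCS*, 410–419.

Ehrenfeucht A, Haussler D (1989) Learning decision trees from random examples. *Information and Computation* 82:231–246.

Emmerich MTM (2026) Computing the integral R2 indicator by perspective mapping and box decomposition. arXiv:2606.30530.

Fredman ML, Khachiyan L (1996) On the complexity of dualization of monotone disjunctive normal forms. *Journal of Algorithms* 21:618–628.

Helfrich S, Perini T, Halffmann P, Boland N, Ruzika S (2023) Analysis of the weighted Tchebycheff weight set decomposition for multiobjective discrete optimization problems. *Journal of Global Optimization* 86:417–440.

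Impagliazzo R, Paturi R, Zane F (2001) Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63:512–530.

Joswig M, Loho G (2020) Monomial tropical cones for multicriteria optimization. *SIAM Journal on Discrete Mathematics* 34. arXiv:1707.09305.

Kahn J, Saks M, Sturtevant D (1984) A topological approach to evasiveness. *Combinatorica* 4:297–306.

Kaplan H, Rubin N, Sharir M, Verbin E (2008) Efficient colored orthogonal range counting. *SIAM Journal on Computing* 38:982–1011.

Karakaya G, Köksalan M (2021) Evaluating solutions and solution sets under multiple objectives. *European Journal of Operational Research* 294:16–28.

Klamroth K, Lacour R, Vanderpooten D (2015) On the representation of the search region in multi-objective optimization. *European Journal of Operational Research* 245:767–778.

Lacour R, Klamroth K, Fonseca CM (2017) A box decomposition algorithm to compute the hypervolume indicator. *Computers & Operations Research* 79:347–360.

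Miller E, Sturmfels B (2005) *Combinatorial Commutative Algebra* (Springer).

Overmars MH, Yap CK (1991) New upper bounds in Klee's measure problem. *SIAM Journal on Computing* 20:1034–1045.

Perini T, Helfrich S, Halffmann P, Boland N, Ruzika S (preprint) Computing Tchebychev weight space decomposition for multiobjective discrete optimization problems.

Tovey CA (1984) A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics* 8:85–89.

Ziegler GM (1995) *Lectures on Polytopes* (Springer).
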